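# Grouping pursuit through a contraction: a corrected error bound with a short proof

Claude

*Autonomous unpublished manuscript*

## Summary

The main theorem of Shen and Huang (2010, Theorem 3) asserts that a difference convex algorithm for grouping regression coefficients returns, with high probability, the least squares estimate under the true grouping. That theorem cannot be proved as published, because it is false, even for orthogonal designs. We give a counterexample, correct the eigenvalue condition, and prove the published probability bound, slightly improved, for the same estimator. The proof is short: each step of the algorithm contracts the distance to the least squares estimate. The constant in the corrected condition is the best possible. We also determine for which caps on the number of groups the published bound is valid, and prove it in those cases under the published eigenvalue condition.

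**Keywords:** Counterexample; difference convex programming; oracle property; supervised clustering; truncated $L_1$ penalty.

## 1 Introduction

When many regression coefficients share a few values, knowing which of them are equal reduces the dimension of the problem. Consider the model

$$Y=X\beta^0+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$

where the $n\times p$ design $X=(x_1,\dots,x_p)$ is fixed or conditioned upon. Shen and Huang (2010) estimate the groups of equal coefficients by placing a truncated $L_1$ penalty on all pairwise differences. Their estimator, called DCE, is computed by difference convex (DC) programming.

Their proof of exact recovery uses grouped subdifferentials, a lemma excluding minimizers at the concave kinks of the penalty, a smoothed criterion, its strict convexity on common refinements of groupings, and a comparison of gradients. The convexity step omits the group sizes, and the conclusion fails as a result. The proof below needs none of these devices. It uses one optimality condition, two elementary inequalities and a union bound.

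The closest techniques come from feature selection. Zhang (2013) tests the optimality condition of each capped-$L_1$ iterate against its difference from the oracle estimate and obtains geometric progress. We borrow that strategy. His cone estimates are not needed here, because DCE has a cap on its number of groups. Zhang and Zhang (2012) compare sparse local solutions by weighing the concavity of the penalty against a sparse eigenvalue, and Fan, Xue and Zou (2014) treat the oracle estimate as a fixed point of the iteration.

For grouping, Shen, Huang and Pan (2012) and Zhu, Shen and Pan (2013) study related criteria over graphs, about which we make no claim. Ke, Fan and Wu (2015) use eigenvalues normalized by group size, as we do, for a different estimator. Stokell, Shah and Tibshirani (2021) stress that all-pairs penalties are sensitive to group sizes. We know of no earlier correction, or second proof, of the theorem considered here.

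Section 2 describes the estimator and the basic inequality. Section 3 states the results, Section 4 gives a numerical counterexample, and Section 5 discusses limitations. All proofs are in Section 6.

## 2 Grouping pursuit

The groups of a vector are the sets of indices on which it takes a common value. Let $\beta^0$ have values $\alpha^0_1<\dots<\alpha^0_{K^0}$ on the groups $\mathcal G^0=(\mathcal G^0_1,\dots,\mathcal G^0_{K^0})$. Let $\gamma_{\min}$ be the smallest gap between these values, with $\gamma_{\min}=\infty$ if $K^0=1$.

For a grouping $\mathcal G$, let $Z_{\mathcal G}$ have columns $\sum_{j\in\mathcal G_k}x_j$, and let $c_{\min}(\mathcal G)$ be the smallest eigenvalue of $Z_{\mathcal G}^TZ_{\mathcal G}/n$. Least squares on $Z_{\mathcal G^0}$ gives coefficients $\hat\alpha_k$. The oracle estimate $\hat\beta^{ols}\in\mathbb R^p$ equals $\hat\alpha_k$ on $\mathcal G^0_k$.

For $u\in\mathbb R^p$ and a pair $e=(j,j')$ with $j<j'$, write $u_e=u_j-u_{j'}$. Then

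$$\sum_e u_e^2=p\|u\|^2-\Big(\sum_j u_j\Big)^2\le p\|u\|^2.\tag{2}$$

### 2.1 Difference convex programming

For $\lambda_1,\lambda_2>0$, the criterion is

$$S(\beta)=\frac1{2n}\|Y-X\beta\|^2+\lambda_1\sum_e\min(|\beta_e|,\lambda_2).$$

The third tuning parameter $\lambda_0$ of Shen and Huang equals $\lambda_1$ throughout, as in their theorem. Put $h(z)=\operatorname{Sign}(z)I(|z|>\lambda_2)$ and

$$Q(\beta\mid b)=\frac1{2n}\|Y-X\beta\|^2+\lambda_1\sum_e\{|\beta_e|-h(b_e)\beta_e\}.$$

Up to an additive constant, this is their convex approximation of $S$ at $b$. Since $\min(|z|,\lambda_2)=|z|-(|z|-\lambda_2)_+$ and $h$ is a subgradient of the convex function $(|z|-\lambda_2)_+$,

$$S(\beta)-S(b)\le Q(\beta\mid b)-Q(b\mid b).\tag{3}$$

Starting from $\hat\beta^{(-1)}=0$, the iterate $\hat\beta^{(m)}$ minimizes $Q(\cdot\mid\hat\beta^{(m-1)})$. The algorithm stops at the first $m^*\ge1$ at which $S$ does not decrease. DCE is $\hat\beta=\hat\beta^{(m^*)}$, and $\hat{\mathcal G}$ denotes its grouping.

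The original algorithm follows each solution path in $\lambda_1$ only until it has $K^*$ groups, and the original uniqueness argument is confined to vectors with at most $K^*$ groups. Accordingly, DCE is *returned* when no iterate has more than $K^*$ groups, and events such as $\{\hat\beta\ne\hat\beta^{ols}\}$ refer to a returned estimate.

### 2.2 One step of the iteration

Let $W$ be the set of pairs lying within a true group, and let $r=X^T(Y-X\hat\beta^{ols})/n$. By the normal equations, $r$ sums to zero over each true group.

**Lemma 1.** *If $\max_j r_j\le\lambda_1$, then $r^Tu\le\lambda_1\sum_{e\in W}|u_e|$ for all $u\in\mathbb R^p$.*

Only a one-sided bound on $r$ is required, which saves a factor of two in the probability bound. Define the event

$$F=\Big\{\max_j r_j\le\lambda_1\Big\}\cap\big\{\hat\alpha_{k+1}-\hat\alpha_k\ge3\lambda_2/2\text{ for all }k<K^0\big\}.$$

**Proposition 1 (Basic inequality).** *Let $b\in\mathbb R^p$, let $\beta$ minimize $Q(\cdot\mid b)$, and put $u=\beta-\hat\beta^{ols}$. On $F$,*

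$$\frac1n\|Xu\|^2\le\lambda_1\sum_e\{h(b_e)-h(\hat\beta^{ols}_e)\}u_e\le\frac{2p\lambda_1}{\lambda_2}\,\|b-\hat\beta^{ols}\|\,\|u\|.\tag{4}$$

## 3 Theory

Write $c_0=c_{\min}(\mathcal G^0)$ and $\Delta=\gamma_{\min}-3\lambda_2/2$. The published theorem assumes $K^0<K^*\le\min(\sqrt n,p)$ and

$$(2K^*+1)\frac{\lambda_1}{\lambda_2}<c^*,\qquad c^*=\min_{|\mathcal G|\le(K^*)^2}c_{\min}(\mathcal G).\tag{5}$$

It asserts that

$$P(\hat{\mathcal G}\ne\mathcal G^0)\le P(\hat\beta\ne\hat\beta^{ols})\le\frac{K^0(K^0-1)}2\,\Phi\Big(-\frac{\sqrt{nc_0}\,\Delta}{2\sigma}\Big)+p\,\Phi\Big(-\frac{n\lambda_1}{\sigma\max_j\|x_j\|}\Big),\tag{6}$$

where $\Phi$ is the standard normal distribution function, and it deduces consistency. We assume $\Delta>0$ throughout. The source states this only in its consistency conditions, but without it the right side of (6) is at least $1/2$.

Our condition uses the restricted eigenvalue

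$$\kappa=\min\Big\{\frac{\|Xu\|^2}{n\|u\|^2}:\ u\ne0\text{ has at most }K^0K^*\text{ distinct entries}\Big\}.$$

**Theorem 1 (Corrected error bound and consistency).** *In model (1), let $K^0<K^*\le p$ and assume*

$$2p\,\frac{\lambda_1}{\lambda_2}<\kappa.\tag{7}$$

*Then, for any $n$ and $p$,*

$$P(\hat{\mathcal G}\ne\mathcal G^0)\le P(\hat\beta\ne\hat\beta^{ols})\le(K^0-1)\,\Phi\Big(-\frac{\sqrt{nc_0}\,\Delta}{\sqrt2\,\sigma}\Big)+p\,\Phi\Big(-\frac{n\lambda_1}{\sigma\max_j\|x_j\|}\Big).\tag{8}$$

*In particular, (6) holds. Both probabilities tend to zero if*

$$\text{(i)}\ \ \frac{nc_0\Delta^2}{8\sigma^2}-2\log K^0\to\infty,\qquad\text{(ii)}\ \ \frac{n^2\lambda_1^2}{2\sigma^2\max_j\|x_j\|^2}-\log p\to\infty.$$

Condition (ii) is the published one. The published (i) has $c_0$ in the denominator. This does not match (6), and we read it as a misprint. The two versions agree when $c_0=1$, as in the counterexample of Section 4.

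The next result shows that (5) had to change, and that $2p$ in (7) cannot be replaced by any smaller number. For an orthogonal design with $X^TX=nI_p$, we have $\kappa=c^*=1$.

**Theorem 2 (Sharpness).** *Let $X^TX=nI_p$, $K^0=2$ and $3\le K^*\le p$. Put $\hat\gamma=\hat\alpha_2-\hat\alpha_1$. On the event*

$$E=\Big\{\max_j r_j\le\lambda_1,\ \ 0<\hat\gamma\le\lambda_2+p\lambda_1\Big\},$$

*DCE is returned, it is constant on each true group, and the gap between its values on the two groups is $(\hat\gamma-p\lambda_1)_+$. Hence $\hat\beta\ne\hat\beta^{ols}$ on $E$.*

*If $2p\lambda_1/\lambda_2>1$, the interval $(3\lambda_2/2,\ \lambda_2+p\lambda_1)$ is nonempty. For $\gamma_{\min}$ in this interval, $P(\hat\beta\ne\hat\beta^{ols})\to1$ as $\sigma\to0$, while the right sides of (6) and (8) tend to zero.*

**Corollary 1 (Validity of the published bound).** *Fix $2\le K^*\le p$. The published hypotheses, with $\Delta>0$, imply (6) for all sample sizes, designs and parameter values if and only if $K^*=2$ or $K^*=p$.*

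When the true groups are large, the factor $p$ in (7) can be offset by a smaller $\lambda_1$.

**Corollary 2 (Large groups).** *In Theorem 1, suppose that every true group with more than one member has at least $g$ members, where $2\le g\le p$. Then the last term of (8) may be replaced by*

$$2p\,\Phi\Big(-\frac{ng\lambda_1}{2\sigma\max_j\|x_j\|}\Big).$$

*In particular, let $\max_j\|x_j\|^2\le n$, $\lambda_1=(4\sigma/g)\sqrt{(\log p)/n}$ and $\lambda_2=3p\lambda_1/\kappa$. Then $P(\hat\beta\ne\hat\beta^{ols})\le3/p$ whenever*

$$\gamma_{\min}\ge\frac{24\,\sigma p}{g\kappa}\sqrt{\frac{\log p}{n}}.$$

Thus gaps of order $\sigma\sqrt{(\log p)/n}$ suffice for a bounded number of groups of comparable size, provided $\kappa$ is bounded away from zero.

## 4 Numerical example

Take $n=100$, $p=14$ and centered columns with $X^TX=nI_p$, which is possible because $p<n$. Let

$$\beta^0=(0,\dots,0,13)^T,\qquad\sigma=1,\qquad\lambda_1=1,\qquad\lambda_2=8,\qquad K^*=3.$$

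Then $c_0=c^*=\Delta=1$, and (5) reads $7/8<1$. All published hypotheses hold, and (6) asserts an error probability of at most $\Phi(-5)+14\,\Phi(-10)<10^{-6}$.

However, $\hat\gamma$ is normal with mean $13$ and variance at most $2/n$, and each $r_j$ is centered normal with variance at most $1/n$. The event $\{12\le\hat\gamma\le14,\ \max_jr_j\le1\}$ therefore has probability at least

$$1-2\Phi(-\sqrt{n/2})-p\,\Phi(-\sqrt n)>1-10^{-6}.$$

On this event $\hat\gamma\le p\lambda_1$, so by Theorem 2 DCE puts all predictors in a single group.

The consistency assertion fails as well. Keep the other constants and let $p=n-1\to\infty$. Then (5), (i) and (ii) hold, yet $P(\hat{\mathcal G}\ne\mathcal G^0)\to1$.

Replacing DCE by a global minimizer of $S$ would not help. On the same event,

$$S(\hat\beta^{ols})-S(\hat\beta)=(p-1)\Big(8-\frac{\hat\gamma^2}{2p}\Big)>0.$$

## 5 Discussion

For a vector with value $\alpha_k$ on group $\mathcal G_k$, the penalty is

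$$\lambda_1\sum_{k<l}|\mathcal G_k|\,|\mathcal G_l|\min(|\alpha_k-\alpha_l|,\lambda_2).$$

The curvature bound preceding display (19) of Shen and Huang (2010) leaves out the weights $|\mathcal G_k||\mathcal G_l|$. This is why their condition involves the number of groups where (7) involves the number of predictors.

Two limitations are shared by the published and corrected statements. First, neither controls the probability that the algorithm meets the cap $K^*$ and returns nothing at the chosen tuning parameters.

Second, both eigenvalue conditions are very restrictive when $p$ is far larger than $n$. Suppose $\|x_j\|^2\le n$ for all $j$ and $K^0\ge2$. The $2^p$ points $n^{-1/2}X\mathbf 1_A$, $A\subset\{1,\dots,p\}$, lie in a ball of radius $p$ in $\mathbb R^n$. Comparing volumes, two of them are within $d=2p/(2^{p/n}-1)$ of each other. A difference of two indicator vectors has entries in $\{-1,0,1\}$, so both $c^*$ and $\kappa$ are at most $d^2$. We therefore make no claim of recovery at fixed signal strength with nearly exponentially many predictors.

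## 6 Technical proofs

The first three proofs form the complete proof of Theorem 1.

### Proof of Lemma 1

In a true group $A$, choose $i\in A$ with $u_i$ smallest. Since $r$ sums to zero on $A$,

$$\sum_{j\in A}r_ju_j=\sum_{j\in A}r_j(u_j-u_i)\le\lambda_1\sum_{j\in A}(u_j-u_i)\le\lambda_1\sum_{e\subset A}|u_e|.$$

Sum over the true groups. ∎

### Proof of Proposition 1

The function $Q(\cdot\mid b)$ is convex, and its quadratic part has gradient $X^TXu/n-r$ at $\beta$. Take the inner product of the optimality condition with $u$. For some subgradients $s_e$ of $|\cdot|$ at $\beta_e$, this gives

$$\frac1n\|Xu\|^2=r^Tu-\lambda_1\sum_es_eu_e+\lambda_1\sum_eh(b_e)u_e.$$

If $e\in W$, then $\hat\beta^{ols}_e=0$, so $s_eu_e=|u_e|$ and $h(\hat\beta^{ols}_e)=0$. If $e\notin W$, then $h(\hat\beta^{ols}_e)=\operatorname{Sign}(\hat\beta^{ols}_e)$ on $F$, and monotonicity of subgradients gives $s_eu_e\ge h(\hat\beta^{ols}_e)u_e$. Hence

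$$\sum_es_eu_e\ge\sum_{e\in W}|u_e|+\sum_eh(\hat\beta^{ols}_e)u_e,$$

and Lemma 1 yields the first inequality in (4).

The step function $h$ has two unit jumps, at $\pm\lambda_2$. They are $2\lambda_2$ apart, and on $F$ each $\hat\beta^{ols}_e$ is at distance at least $\lambda_2/2$ from both. Therefore

$$|h(b_e)-h(\hat\beta^{ols}_e)|\le\frac2{\lambda_2}\,|b_e-\hat\beta^{ols}_e|.$$

The Cauchy–Schwarz inequality and (2) give the second inequality. ∎

### Proof of Theorem 1

Work on $F$, and put $\rho=2p\lambda_1/(\kappa\lambda_2)<1$. Suppose $\beta$ minimizes $Q(\cdot\mid b)$ and has at most $K^*$ groups. Then $\beta-\hat\beta^{ols}$ has at most $K^0K^*$ distinct entries, so (4) gives

$$\|\beta-\hat\beta^{ols}\|\le\rho\,\|b-\hat\beta^{ols}\|.\tag{9}$$

Iterates that respect the cap must stop. Otherwise they would converge to $\hat\beta^{ols}$ by (9). Since $h$ is constant near each $\hat\beta^{ols}_e$, the middle term of (4) would eventually vanish, and all later iterates would equal $\hat\beta^{ols}$, triggering the stopping rule.

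At termination, let $b=\hat\beta^{(m^*-1)}$. By (3), $Q(b\mid b)\le Q(\hat\beta\mid b)$, so $b$ itself minimizes $Q(\cdot\mid b)$. Taking $\beta=b$ in (9) gives $b=\hat\beta^{ols}$. Taking $\beta=\hat\beta$ then gives $\hat\beta=\hat\beta^{ols}$.

It remains to bound $P(F^c)$. Each $\hat\alpha_{k+1}-\hat\alpha_k$ is normal with mean at least $\gamma_{\min}$ and variance at most $2\sigma^2/(nc_0)$. Also $r_j=x_j^T(I-\Pi)\varepsilon/n$, where $\Pi$ is the orthogonal projection onto the column space of $Z_{\mathcal G^0}$. So $r_j$ is centered normal with variance at most $\sigma^2\|x_j\|^2/n^2$. A union bound over these $K^0-1+p$ one-sided events gives the second inequality in (8).

The first inequality holds because the $\hat\alpha_k$ are almost surely distinct. Consistency follows from $\Phi(-t)\le e^{-t^2/2}$ for $t\ge0$. ∎

### Proof of Theorem 2

The initial step is a one-dimensional convex clustering problem, for which solution paths are known (Hocking et al., 2011). We verify directly the case needed. Work on $E$, and put

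$$v=|\mathcal G^0_1|\,\mathbf 1_{\mathcal G^0_2}-|\mathcal G^0_2|\,\mathbf 1_{\mathcal G^0_1},\qquad\theta=\min\Big(1,\frac{\hat\gamma}{p\lambda_1}\Big),\qquad\beta^*=\hat\beta^{ols}-\theta\lambda_1v.$$

The vector $\beta^*$ is constant on each true group, with gap $d=(\hat\gamma-p\lambda_1)_+$, and $\theta d=d$. Moreover,

$$\frac1nX^T(Y-X\beta^*)=r+\theta\lambda_1v,\qquad v^Tu=\sum{}'(u_j-u_{j'}),$$

where $\sum'$ runs over $j\in\mathcal G^0_2$ and $j'\in\mathcal G^0_1$. Hence, for every $u$,

$$\begin{aligned}Q(\beta^*+u\mid0)-Q(\beta^*\mid0)={}&\tfrac12\|u\|^2+\Big\{\lambda_1\sum_{e\in W}|u_e|-r^Tu\Big\}\\&+\lambda_1\sum{}'\big\{|d+u_j-u_{j'}|-d-\theta(u_j-u_{j'})\big\}.\end{aligned}$$

The first expression in braces is nonnegative by Lemma 1. The others are nonnegative because $|d+t|\ge\theta(d+t)=d+\theta t$. So $\beta^*$ is the unique minimizer, and $\hat\beta^{(0)}=\beta^*$.

Since $d\le\lambda_2$, we have $h(\beta^*_e)=0$ for all $e$. The next step therefore solves the same problem, and the algorithm stops at $\beta^*$. The same minimizer formula holds for every larger value of $\lambda_1$, so the paths leading to $\beta^*$ have at most two groups and never meet the cap. Since $d<\hat\gamma$, we have $\beta^*\ne\hat\beta^{ols}$.

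Finally, as $\sigma\to0$, $r\to0$ and $\hat\gamma\to\gamma_{\min}$ in probability. Thus $P(E)\to1$ for $\gamma_{\min}$ in the stated interval. The right sides of (6) and (8) tend to zero because $\Delta>0$. ∎

### Proof of Corollary 1

If $K^*=p$, the grouping into singletons enters the minimum in (5). So $c^*$ is at most the smallest eigenvalue of $X^TX/n$, which is at most $\kappa$. Then (5) implies (7), and Theorem 1 applies.

If $K^*=2$, then $K^0=1$, and $c^*>0$ implies $\kappa>0$. The middle term of (4) vanishes for $b=0$ and for $b=\hat\beta^{ols}$. On $F$, a run that returns an estimate therefore has $\hat\beta^{(0)}=\hat\beta^{(1)}=\hat\beta^{ols}$. The bound on $P(F^c)$ used only $c_0>0$ and $\Delta>0$, so (6) follows.

If $3\le K^*<p$, take $n>p^2$, centered columns with $X^TX=nI_p$, and

$$\frac1{2p}<\frac{\lambda_1}{\lambda_2}<\frac1{2K^*+1}.$$

With $K^0=2$ the published hypotheses hold, and Theorem 2 contradicts (6). ∎

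### Proof of Corollary 2

In the definition of $F$, replace $\max_jr_j\le\lambda_1$ by $\max_j|r_j|\le g\lambda_1/2$. On a singleton group, $r_j=0$. On any other true group $A$, we use an identity familiar from pairwise fusion (e.g., Ma and Huang, 2017), which follows by expanding the products and using $\sum_{j\in A}r_j=0$:

$$\sum_{j\in A}r_ju_j=\frac1{|A|}\sum_{e\subset A}r_eu_e\le\lambda_1\sum_{e\subset A}|u_e|.$$

So the conclusion of Lemma 1 still holds. The proofs of Proposition 1 and Theorem 1 go through with a two-sided union bound for $r$.

For the stated tuning, (7) holds and the new last term is at most $2pe^{-2\log p}=2/p$. By the definition of $\kappa$, we have $c_0\ge\kappa$, and testing a coordinate vector gives $\kappa\le1$. The assumption on $\gamma_{\min}$ says that $\gamma_{\min}\ge2\lambda_2$, so

$$\Delta\ge\frac{\lambda_2}2\ge\frac{6\sigma}{\kappa}\sqrt{\frac{\log p}{n}}.$$

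The first term of (8) is then at most $pe^{-9\log p}\le1/p$. ∎
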